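\documentclass[10pt]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assump}{}
\renewcommand{\theassump}{(A\arabic{assump})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Ptwo}{\mathcal{P}_2(\R)}
\newcommand{\eps}{\varepsilon}
\newcommand{\Je}{\mathcal{J}^{\eps}}
\newcommand{\tW}{\tilde{W}}
\newcommand{\tF}{\tilde{\F}}
\newcommand{\tE}{\tilde{\E}}
\newcommand{\tw}{\tilde{\omega}}
\newcommand{\gx}{\partial_x g}
\newcommand{\gxx}{\partial^2_{xx} g}
\newcommand{\gxm}{\partial^2_{xm} g}
\newcommand{\Ind}{\mathbf{1}}

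\title[Mean field games with small common noise]{An Elementary Proof of the Small Common Noise Expansion for Linear-Convex Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we give a short, self-contained proof of the theorem of Ahuja, Ren and Yang on mean field games with a common noise of small intensity $\eps$. The model has additive noise, a quadratic running cost, and a convex, weakly monotone terminal cost whose gradient has bounded Lipschitz derivatives. The theorem expands the equilibrium to first order in $\eps$, with a remainder of order $\eps^2$ in $L^2$. The correction solves a linear mean-field forward-backward equation and is a centered Gaussian process in the common noise. Our proof consists of one contraction, a pathwise comparison and Taylor's formula, and it gives explicit constants. It also shows that the first order strategy is a Nash equilibrium up to an error of order $\eps^4$, where the earlier bound was of order $\eps^2$.
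\end{abstract}

\maketitle

\section{Introduction}

A mean field game (MFG) describes a continuum of identical players, each of whom feels the others only through the distribution of their states. The theory goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. We are concerned with the linear-convex model
\begin{equation}\label{mfg}
\begin{cases}
\alpha^*\in\arg\min_{\alpha}\E\Big[\int_0^T\frac{\alpha_t^2}{2}\,dt+g(X^\alpha_T,m_T)\Big],\\
dX^\alpha_t=\alpha_t\,dt+\sigma\,dW_t+\eps\,d\tW_t,\quad X^\alpha_0=\xi,\\
m_t=\Law(X^{\alpha^*}_t\,|\,\tF_t),\quad \tF_t=\sigma(\tW_s;\,s\le t),
\end{cases}
\end{equation}
called the $\eps$-MFG, in which the Brownian motion $\tW$ is shared by all the players.

Games with common noise were solved in a weak sense by Carmona, Delarue and Lacker \cite{CDL}. Ahuja \cite{A} obtained strong solutions under a weak monotonicity condition on $g$, now usually called displacement monotonicity. He followed the approach of Carmona and Delarue \cite{CD}, which replaces the game by a forward-backward stochastic differential equation (FBSDE) for the state $X^\eps$ and the adjoint process $Y^\eps=-\alpha^*$. Since the flow $m_t$ is random when $\eps>0$, these solutions are hard to compute, and one would like to expand them around $\eps=0$.

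Ahuja, Ren and Yang \cite{ARY} carried this out. Assume that $g$ is convex in $x$ and weakly monotone, and that $\gx$ has bounded Lipschitz derivatives; these are \ref{A1}--\ref{A5} below. Their main theorem \cite[Theorem 4]{ARY} states that
\begin{equation}\label{expansion}
X^\eps=X^0+\eps U+O(\eps^2),\qquad Y^\eps=Y^0+\eps V+O(\eps^2)
\end{equation}
in $L^2(\Omega;C[0,T])$, where $(U,V)$ solves a linear mean-field FBSDE. They also show that $(U,V)$ is a centered Gaussian process in the common noise \cite[Theorem 8]{ARY}. We know of no other proof of these results. Small noise expansions for a different model, the master equation on a finite state space, are given in \cite[Section 5]{LLS}.

The proof of \eqref{expansion} in \cite{ARY} rests on the theory of FBSDEs with monotone functionals, developed in \cite{ARY2} by the continuation method of Peng and Wu \cite{PW}. The a priori estimate of that theory is applied twice to an equation for the error. Gaussianity is obtained by a separate argument. It uses the decoupling function of the game and its dependence on $\eps$, the classical solution of the master equation from \cite{CCD}, which needs a further regularity assumption, and an evolution equation in a Hilbert space.

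Our goal is to prove both results, under \ref{A1}--\ref{A5} alone, without any of this theory. The argument has three steps.
\begin{enumerate}
\item Each FBSDE is the fixed point equation of a contraction on the space of controls, whatever the value of $T$. For the linear FBSDE the iterates are Wiener integrals with respect to $\tW$. Hence so is the limit, and $(U,V)$ is Gaussian.
\item A pathwise comparison bounds the $L^4$ norm of $U_T$ by Gaussian moments.
\item The pair $(X^0+\eps U,Y^0+\eps V)$ solves the FBSDE of the $\eps$-MFG exactly, except for a Taylor remainder in the terminal condition. By the second step this remainder is $O(\eps^2)$ in $L^2$, and by the first it controls the error.
\end{enumerate}
The second step also supplies an estimate that is not written out in \cite[Appendix B]{ARY}. The remainder $I_2^\eps$ there contains a product of two factors, each estimated only in $L^2$, and more than that is needed to bound the product in $L^2$. The third step shows in addition that $-Y^0-\eps V$ is an $O(\eps^4)$-Nash equilibrium, which improves the $O(\eps^2)$ of \cite[Theorem 5]{ARY}. We neither use nor reprove the results of \cite{ARY} on the decoupling function.

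Our tools have the following origins. The contraction is Zarantonello's \cite{Z}. The view of a displacement monotone game as a strongly monotone equation on the space of controls appears in Meynard \cite[Lemma 2.8]{M}, who uses it to build numerical schemes. Bounds on the error of a monotone mean-field FBSDE in terms of its residual are the subject of \cite{RSZ}. The comparison lemma is proved by Stampacchia's device of testing with a positive part \cite{S}; for $L^p$ estimates and comparison theorems obtained through decoupling fields, see \cite{MWZZ}. What we add is the use of invariant subspaces to get Gaussianity first, and the resulting direct route to the fourth moment and to \eqref{expansion}. Beyond elementary probability, we use only Banach's fixed point theorem, Doob's inequality and the martingale representation theorem.

Section \ref{sec:mfg} sets up the game and its FBSDE, and Section \ref{sec:asym} contains the asymptotic results. Appendix \ref{app:mono} proves the fixed point lemma used throughout and depends only on the notation of Section \ref{sec:setup}. Appendices \ref{app:main} and \ref{app:nash} prove the expansion and the Nash estimate. Appendix \ref{app:Rd} treats the state space $\R^d$.

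\section{Mean field game with common noise}\label{sec:mfg}

\subsection{Notation and set up}\label{sec:setup}
Let $T>0$. As in \cite{ARY}, we work on a product space $(\Omega,\PP)=(\Omega^0\times\tilde\Omega,\PP^0\otimes\tilde\PP)$. The first factor carries a real Brownian motion $W$ and an independent square integrable initial state $\xi$. The second is the canonical space of $\tW$. We write $\E^0$ and $\tE$ for integration in $\omega^0$ alone and in $\tw$ alone. Let $(\F_t)$ be the augmented filtration of $(\xi,W,\tW)$; see Remark \ref{rem:filtration} for larger filtrations. Martingales are taken in their continuous versions.

Let $L^p=L^p(\Omega,\F_T,\PP)$, with norm $\|\cdot\|_p$. For $\zeta\in L^2$, the conditional law $\Law(\zeta|\tF_T)$ at $\tw$ is the law of $\zeta(\cdot,\tw)$ under $\PP^0$. It lies in the space $\Ptwo$ of probability measures with finite second moment, which carries the Wasserstein distance $\W_2$. We put
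\[
|\zeta|_0=(\E^0[\zeta^2])^{1/2}.
\]
This is a function of $\tw$, and $\big\||\zeta|_0\big\|_p\le\|\zeta\|_p$ for $p\ge2$ by Jensen's inequality. A map $\Phi:L^2\to L^2$ is \emph{monotone} if $\E[(\Phi(\zeta)-\Phi(\zeta'))(\zeta-\zeta')]\ge0$ for all $\zeta,\zeta'$.

The controls form the Hilbert space $\HH$ of square integrable progressively measurable processes, with inner product $\langle h,h'\rangle=\E\int_0^Th_th'_t\,dt$ and norm $\|\cdot\|$. Define $I:\HH\to L^2$ and $I^*:L^2\to\HH$ by
\[
Ih=\int_0^Th_t\,dt,\qquad (I^*\zeta)_t=\E[\zeta|\F_t].
\]
Both operators have norm at most $\sqrt T$. By Fubini's theorem and the tower property they are adjoint:
\begin{equation}\label{adjoint}
\E[\zeta\,Ih]=\langle I^*\zeta,h\rangle .
\end{equation}

For $\alpha\in\HH$, let $X^\alpha$ be the state in \eqref{mfg} and $m^\alpha_t=\Law(X^\alpha_t|\tF_t)$. The cost of $\alpha$ against a population using $\beta\in\HH$ is
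\[
\Je(\alpha|m^\beta)=\tfrac12\|\alpha\|^2+\E[g(X^\alpha_T,m^\beta_T)],\qquad g:\R\times\Ptwo\to\R .
\]
A single player has no influence on $g(0,m^\beta_T)$, so we normalize $g(0,\cdot)=0$. The assumptions below then make all costs finite. A \emph{solution of the $\eps$-MFG} is a control $\beta$ that minimizes $\Je(\cdot|m^\beta)$.

\subsection{Existence and uniqueness}
We keep the assumptions of \cite{ARY} and their numbering. They are required for all $x,x'\in\R$ and $m,m'\in\Ptwo$, with a fixed constant $K$. Throughout,
\[
\kappa=1+2KT .
\]

\begin{assump}\label{A1} (Lipschitz in $x$) $|\gx(x,m)-\gx(x',m)|\le K|x-x'|$.
\end{assump}
\begin{assump}\label{A2} (Convexity) $(\gx(x,m)-\gx(x',m))(x-x')\ge0$.
\end{assump}
\begin{assump}\label{A3} (Lipschitz in $m$) $|\gx(x,m)-\gx(x,m')|\le K\W_2(m,m')$.
\end{assump}
\begin{assump}\label{A4} (Weak monotonicity) Every coupling $\gamma$ of $m$ and $m'$ satisfies
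\[
\int(\gx(x,m)-\gx(y,m'))(x-y)\,\gamma(dx,dy)\ge0 .
\]
\end{assump}

Define $G:L^2\to L^2$ by
\[
G(\zeta)=\gx\big(\zeta,\Law(\zeta|\tF_T)\big).
\]
For each $\tw$, the pair $(\zeta(\cdot,\tw),\zeta'(\cdot,\tw))$ is a coupling of the two conditional laws. Hence $G$ is monotone by \ref{A4}. By \ref{A1} and \ref{A3} we have $|G(\zeta)-G(\zeta')|\le K(|\zeta-\zeta'|+|\zeta-\zeta'|_0)$, so $G$ is $2K$-Lipschitz.

For $\beta,h\in\HH$ we have $X_T^{\beta+h}=X_T^\beta+Ih$. Thus \ref{A1}, \ref{A2} and \eqref{adjoint} give
\begin{equation}\label{convex}
\tfrac12\|h\|^2\le\Je(\beta+h|m^\beta)-\Je(\beta|m^\beta)-\big\langle\beta+I^*G(X^\beta_T),h\big\rangle\le\tfrac{1+KT}{2}\|h\|^2 .
\end{equation}
So $\beta$ solves the $\eps$-MFG if and only if $\beta+I^*G(X_T^\beta)=0$. With $Y^\eps=-\beta$ this reads
\begin{equation}\label{fbsde}
X^\eps_t=\xi+\sigma W_t+\eps\tW_t-\int_0^tY^\eps_s\,ds,\qquad Y^\eps_t=\E[G(X^\eps_T)|\F_t].
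\end{equation}
By martingale representation, the second equation is equivalent to
\[
dY^\eps_t=Z^\eps_t\,dW_t+\tilde Z^\eps_t\,d\tW_t,\qquad Y^\eps_T=G(X^\eps_T),
\]
with uniquely determined $Z^\eps,\tilde Z^\eps\in\HH$. Thus \eqref{fbsde} is the mean-field FBSDE of \cite{ARY}. Its well-posedness is due to Ahuja \cite{A}, and we recover it along the way. Let $\Sp_0\subset L^2$ be the closed subspace of variables that depend on $\omega^0$ only.

\begin{thm}\label{thm:wp}
Assume \ref{A1}--\ref{A4}. For every $\eps\ge0$, the system \eqref{fbsde} has a unique solution with $Y^\eps\in\HH$. Moreover $X^0_T\in\Sp_0$, so that $m^0_T=\Law(X^0_T|\tF_T)$ is deterministic.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:mono} with $\Phi=G$. The space $\Sp_0$ contains $\xi+\sigma W_t$ and is preserved by $G$ and by each $\E[\cdot|\F_t]$. Part (b) of the lemma therefore gives $X^0_T\in\Sp_0$.
\end{proof}

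\section{Asymptotic analysis}\label{sec:asym}

\subsection{Linear variational FBSDE}
Derivatives in $m$ are taken in the sense of Lions. That is, for a square integrable random variable $\theta$ with law $m$, the variable $\gxm(x,m)(\theta)$ is the Fr\'echet gradient of $\theta\mapsto\gx(x,\Law(\theta))$.

\begin{assump}\label{A5}
The function $\gx$ has derivatives in $x$ and $m$ that are bounded by $K$ and $K$-Lipschitz. In particular, if $\theta,\theta'$ have laws $m,m'$, then
\begin{gather*}
|\gxx(x,m)-\gxx(x',m')|\le K\big(|x-x'|+\W_2(m,m')\big),\\
\|\gxm(x,m)(\theta)\|_2\le K,\qquad
\|\gxm(x,m)(\theta)-\gxm(x,m')(\theta')\|_2\le K\|\theta-\theta'\|_2 .
\end{gather*}
\end{assump}

Fix a jointly measurable version of $(x,z)\mapsto\gxm(x,m_T^0)(z)$. The linearization of $G$ at $X^0_T$ is $G'\zeta=a\zeta+B\zeta$, where
\[
a=\gxx(X^0_T,m^0_T),\qquad
(B\zeta)(\omega^0,\tw)=\int_{\Omega^0}\gxm\big(X^0_T(\omega^0),m^0_T\big)\big(X^0_T(\hat\omega)\big)\,\zeta(\hat\omega,\tw)\,d\PP^0(\hat\omega).
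\]
By \ref{A1}, \ref{A2}, \ref{A5} and the Cauchy--Schwarz inequality,
\begin{equation}\label{aB}
0\le a\le K,\qquad |B\zeta|\le K|\zeta|_0 .
\end{equation}
So $G'$ has norm at most $2K$ on $L^2$. We also have
\begin{equation}\label{taylor}
\|G(X^0_T+\zeta)-G(X^0_T)-G'\zeta\|_2\le2K\|\zeta\|_4^2,\qquad\zeta\in L^4 .
\end{equation}
To see this, fix $(\omega^0,\tw)$ and let $\mu$ be the law of $X^0_T+\zeta(\cdot,\tw)$. Apply Taylor's formula with \ref{A5}, first in the measure along the segment $X_T^0+\lambda\zeta(\cdot,\tw)$, $0\le\lambda\le1$, and then in $x$. This gives
\begin{align*}
|\gx(X^0_T,\mu)-\gx(X^0_T,m^0_T)-B\zeta|&\le\tfrac K2|\zeta|_0^2,\\
|\gx(X^0_T+\zeta,\mu)-\gx(X^0_T,\mu)-a\zeta|&\le\tfrac K2|\zeta|^2+K|\zeta|\,|\zeta|_0 .
\end{align*}
The right sides add up to $\frac K2(|\zeta|+|\zeta|_0)^2$, and \eqref{taylor} follows.

The operator $G'$ is monotone. Indeed, for $\zeta\in L^4$, \eqref{taylor} gives
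\[
\E[\zeta\,G'\zeta]=\lim_{\lambda\downarrow0}\lambda^{-1}\E\big[\zeta\,\big(G(X_T^0+\lambda\zeta)-G(X_T^0)\big)\big]\ge0,
\]
and $L^4$ is dense in $L^2$.

The \emph{linear variational FBSDE} of \cite{ARY} is
\begin{equation}\label{var}
U_t=\tW_t-\int_0^tV_s\,ds,\qquad V_t=\E[G'U_T|\F_t].
\end{equation}
As before, the second equation is equivalent to $dV_t=Q_t\,dW_t+\tilde Q_t\,d\tW_t$ with $V_T=G'U_T$. To describe the solution, let $\C\subset L^2(\tilde\Omega)$ be the closed space of Wiener integrals $\int_0^Tf\,d\tW$ with deterministic $f\in L^2[0,T]$. Its elements are jointly centered Gaussian. Set
\[
\Sp_1=\{\zeta\in L^2:\ \zeta(\omega^0,\cdot)\in\C\text{ for $\PP^0$-a.e. }\omega^0\}.
\]

\begin{thm}\label{thm:gauss}
Assume \ref{A1}--\ref{A5}. The system \eqref{var} has a unique solution with $V\in\HH$. It satisfies $\|U_T\|_2\le\kappa\sqrt T$, and $U_t,V_t\in\Sp_1$ for every $t$. For $\PP^0$-a.e.\ $\omega^0$, the pair $(U_t(\omega^0,\cdot),V_t(\omega^0,\cdot))_{0\le t\le T}$ is a centered Gaussian process under $\tilde\PP$.
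\end{thm}

\begin{proof}
Apply Lemma \ref{lem:mono} with $\Phi=G'$ and $N=\tW$. Part (a) with $h=0$ gives $\|V\|\le\|I^*G'\tW_T\|\le2KT$. Hence $\|U_T\|_2\le\kappa\sqrt T$.

Expansion in an orthonormal basis of $\C$ shows that $\Sp_1$ is the closed span of the products $\theta w$ with $\theta\in\Sp_0$ and $w=\int_0^Tf\,d\tW\in\C$. Neither $a$ nor the kernel of $B$ depends on $\tw$. Therefore
\[
G'(\theta w)=(G'\theta)\,w,\qquad \E[\theta w|\F_t]=\E[\theta|\F_t]\int_0^tf\,d\tW,
\]
with $G'\theta$ and $\E[\theta|\F_t]$ in $\Sp_0$. So both operators preserve $\Sp_1$. Since $\tW_t\in\Sp_1$, part (b) of the lemma gives $U_t,V_t\in\Sp_1$.

For a.e.\ $\omega^0$, the variables $U_t(\omega^0,\cdot)$ and $V_t(\omega^0,\cdot)$ thus lie in $\C$ for all rational $t$, and they are $\tilde\PP$-a.s.\ continuous in $t$. An a.s.\ convergent sequence in the Gaussian space $\C$ converges in $L^2(\tilde\Omega)$. Hence they lie in $\C$ for all $t$.
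\end{proof}

We can now state the main theorem of \cite{ARY}, with an explicit constant that depends only on $K$ and $T$.

\begin{thm}\label{thm:main}
Assume \ref{A1}--\ref{A5}. For every $\eps>0$, the solutions of \eqref{fbsde} and \eqref{var} satisfy
\begin{equation}\label{main}
\E\sup_{0\le t\le T}\left[\Big(\frac{X^\eps_t-X^0_t}{\eps}-U_t\Big)^2+\Big(\frac{Y^\eps_t-Y^0_t}{\eps}-V_t\Big)^2\right]\le3\kappa^{10}(T^2+4\kappa^2)\,\eps^2 .
\end{equation}
\end{thm}

\begin{proof}
The proof is given in Appendix \ref{app:main}.
\end{proof}

\subsection{Approximate Nash equilibrium}
The expansion suggests the strategy $\beta^\eps=-Y^0-\eps V$. As in \cite{ARY}, we measure its quality by the most that one player can gain by deviating from it.

\begin{definition}
A control $\beta\in\HH$ is a $\delta$-Nash equilibrium of the $\eps$-MFG if $\Je(\beta|m^\beta)\le\Je(\alpha|m^\beta)+\delta$ for every $\alpha\in\HH$.
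\end{definition}

\begin{thm}\label{thm:nash}
Assume \ref{A1}--\ref{A5}. For every $\eps>0$, the control $\beta^\eps$ is a $\delta$-Nash equilibrium of the $\eps$-MFG with $\delta=\frac32T\kappa^{10}\eps^4$.
\end{thm}

\begin{proof}
The proof is given in Appendix \ref{app:nash}.
\end{proof}

\begin{remark}\label{rem:filtration}
The theorems remain true for any larger filtration on $\Omega$ in which $(W,\tW)$ is a Brownian motion. The processes $Y^\eps$ and $V$ found above are stochastic integrals, so they are still martingales and still solve \eqref{fbsde} and \eqref{var}. The uniqueness in Lemma \ref{lem:mono} and the inequality \eqref{convex} hold in any filtration.
\end{remark}

\appendix

\section{FBSDE with a monotone terminal functional}\label{app:mono}

Both \eqref{fbsde} and \eqref{var} have the form
\begin{equation}\label{general}
X_t=N_t-\int_0^tY_s\,ds,\qquad Y_t=\E[\Phi(X_T)|\F_t],
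\end{equation}
where $N$ is a given continuous adapted process with $N_t\in L^2$. Up to the choice of a continuous version, $Y\in\HH$ solves \eqref{general} exactly when it is a zero of
\[
F:\HH\to\HH,\qquad F(h)=h-I^*\Phi(N_T-Ih).
\]

\begin{lem}\label{lem:mono}
Let $\Phi:L^2\to L^2$ be monotone and $2K$-Lipschitz. Then \eqref{general} has a unique solution with $Y\in\HH$, and the following hold.
\begin{enumerate}
\item[(a)] $\|Y-h\|\le\|F(h)\|$ for every $h\in\HH$.
\item[(b)] Let $\Sp\subset L^2$ be a closed subspace that contains every $N_t$ and is preserved by $\Phi$ and by every $\E[\cdot|\F_t]$. Then $X_t,Y_t\in\Sp$ for all $t$.
\end{enumerate}
\end{lem}

\begin{proof}
For $h,h'\in\HH$ put $\zeta=N_T-Ih$ and $\zeta'=N_T-Ih'$. By \eqref{adjoint},
\begin{equation}\label{strong}
\langle F(h)-F(h'),h-h'\rangle=\|h-h'\|^2+\E[(\Phi(\zeta)-\Phi(\zeta'))(\zeta-\zeta')]\ge\|h-h'\|^2 .
\end{equation}
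Also $F$ is Lipschitz with constant $\kappa=1+2KT$. Expanding the square, we find that $\Gamma(h)=h-\kappa^{-2}F(h)$ satisfies
\[
\|\Gamma(h)-\Gamma(h')\|^2\le(1-\kappa^{-2})\|h-h'\|^2 .
\]
So $\Gamma$ has a unique fixed point $Y$, which is the unique zero of $F$. Taking $h'=Y$ in \eqref{strong} gives (a).

For (b), consider the closed subspace of all $h\in\HH$ with $h_t\in\Sp$ for a.e.\ $t$. For such $h$, every integral $\int_0^th_s\,ds$ lies in $\Sp$. Hence $\Gamma$ preserves this subspace, and the fixed point $Y$ belongs to it. The two equations in \eqref{general} now give $X_t\in\Sp$ and then $Y_t\in\Sp$, for every $t$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

In order to use \eqref{taylor} we need $U_T\in L^4$. The next lemma lets us discard the term with the coefficient $a$, because that term pulls the state towards zero.

\begin{lem}\label{lem:comp}
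Let $V$ be a square integrable martingale, let $a\ge0$ be bounded and $\F_T$-measurable, and put $c=V_T+a\,IV$. Then
\[
|IV|\le\int_0^T\E\big[|c|\,\big|\,\F_t\big]\,dt\quad\text{a.s.}
\]
In particular $\|IV\|_4\le T\|c\|_4$.
\end{lem}

\begin{proof}
Let $h=I^*(V_T-|c|)=V-I^*|c|$ and $D_t=\int_0^th_s\,ds$. On $\{D_T>0\}$ we have $IV>0$, and hence $V_T\le|c|$. The chain rule for absolutely continuous functions gives $D_T^+=I(h\Ind_{\{D>0\}})$. By \eqref{adjoint},
\[
\|h\Ind_{\{D>0\}}\|^2=\langle h,h\Ind_{\{D>0\}}\rangle=\E\big[(V_T-|c|)\,D_T^+\big]\le0 .
\]
Therefore $D_T^+=0$, that is, $IV\le II^*|c|$. The same argument applies to $-V$. The $L^4$ bound follows from the inequalities of Minkowski and Jensen.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first bound $\|U_T\|_4$. Since $V_T=aU_T+BU_T$ and $U_T=\tW_T-IV$, we have
\[
c=V_T+a\,IV=a\tW_T+BU_T .
\]
By the first expression and Theorem \ref{thm:gauss}, $c(\omega^0,\cdot)$ is centered Gaussian for a.e.\ $\omega^0$. By the second expression and \eqref{aB}, its standard deviation is
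\[
(\tE[c^2])^{1/2}\le K\sqrt T+K\|U_T\|_2\le2K\kappa\sqrt T .
\]
Since $\tE[c^4]=3(\tE[c^2])^2$, Lemma \ref{lem:comp} gives
\begin{equation}\label{fourth}
\|U_T\|_4\le\|\tW_T\|_4+T\|c\|_4\le3^{1/4}\sqrt T\,(1+2KT\kappa)\le3^{1/4}\sqrt T\,\kappa^2 .
\end{equation}

Now put $\bar X=X^0+\eps U$ and $\bar Y=Y^0+\eps V$. Adding $\eps$ times \eqref{var} to the system for $(X^0,Y^0)$, we get
\begin{equation}\label{approx}
\bar X_t=\xi+\sigma W_t+\eps\tW_t-\int_0^t\bar Y_s\,ds,\qquad \bar Y=I^*\big(G(\bar X_T)-R\big),
\end{equation}
where $R=G(X^0_T+\eps U_T)-G(X^0_T)-\eps G'U_T$. By \eqref{taylor} and \eqref{fourth},
\begin{equation}\label{R}
\|R\|_2\le2K\eps^2\|U_T\|_4^2\le\sqrt3\,\kappa^5\eps^2 .
\end{equation}

For the map $F$ associated with \eqref{fbsde}, equation \eqref{approx} says that $F(\bar Y)=-I^*R$. Lemma \ref{lem:mono}(a) then gives $\|Y^\eps-\bar Y\|\le\sqrt T\|R\|_2$. Since $X^\eps_t-\bar X_t=-\int_0^t(Y^\eps_s-\bar Y_s)\,ds$, it follows that
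\[
\E\sup_{0\le t\le T}(X^\eps_t-\bar X_t)^2\le T^2\|R\|_2^2 .
\]
The martingale $Y^\eps-\bar Y$ has terminal value $G(X^\eps_T)-G(\bar X_T)+R$, whose $L^2$ norm is at most $(2KT+1)\|R\|_2$. By Doob's inequality,
\[
\E\sup_{0\le t\le T}(Y^\eps_t-\bar Y_t)^2\le4\kappa^2\|R\|_2^2 .
\]
Adding the last two bounds, inserting \eqref{R} and dividing by $\eps^2$ yields \eqref{main}.
\end{proof}

\section{Proof of Theorem \ref{thm:nash}}\label{app:nash}

\begin{proof}
Write $\beta=\beta^\eps=-\bar Y$. By \eqref{approx}, $X^\beta=\bar X$ and $\beta+I^*G(X^\beta_T)=I^*R$. For every $h\in\HH$, \eqref{convex} and \eqref{R} give
\[
\Je(\beta|m^\beta)-\Je(\beta+h|m^\beta)\le-\langle I^*R,h\rangle-\tfrac12\|h\|^2\le\tfrac12\|I^*R\|^2\le\tfrac32T\kappa^{10}\eps^4 .\qedhere
\]
\end{proof}

\section{Higher dimensions}\label{app:Rd}

The results of \cite{ARY} are stated on $\R$, with a remark that they extend to $\R^d$. Our proof extends as well. Let the state and both noises be $d$-dimensional, read products as inner products, and use operator norms in \ref{A5}. Then $\|\tW_T\|_2=\sqrt{dT}$, and a centered Gaussian vector $w$ satisfies $\E|w|^4\le3(\E|w|^2)^2$. The bounds on $\|U_T\|_2$ and $\|U_T\|_4$ gain a factor $\sqrt d$, and the constants in Theorems \ref{thm:main} and \ref{thm:nash} gain a factor $d^2$.

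The order of $\R$ was used only in Lemma \ref{lem:comp}. That lemma remains true for $\R^d$-valued $V$ and a positive semidefinite matrix $a$, by the following argument. Put $M=I^*|c|$, $S_t=\int_0^tV_s\,ds$ and $\rho_t=\int_0^tM_s\,ds$. In place of $D^+$ we use
\[
P=(|S|-\rho)^+e,\qquad e=S/|S|,
\]
with $P=0$ where $S=0$. This is a Lipschitz function of $(S,\rho)\in\R^d\times[0,\infty)$. Hence $P$ and $|P|$ have time derivatives $p$ and $q$ that are square integrable and progressively measurable. Both vanish a.e.\ on $\{P=0\}$. Elsewhere
\[
q=e\cdot V-M,\qquad p=q\,e+\frac{|P|}{|S|}\big(V-(e\cdot V)e\big).
\]
In both cases $q^2\le V\cdot p-Mq$. By \eqref{adjoint},
\[
\|q\|^2\le\E\big[V_T\cdot P_T-|c|\,|P_T|\big]\le-\E[aS_T\cdot P_T]\le0,
\]
because $P_T$ is a nonnegative multiple of $S_T$. Thus $P_T=0$, which is the assertion of the lemma.

\end{document}
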